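# BILEVEL AGENTIC REWARD SHAPING AT THE NEAR-OPTIMAL RATE $\tilde O(1/K)$ VIA AUDITED SAMPLE REUSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bilevel reward shaping learns a turn-level reward for a language-model agent while accounting for the policy that the reward induces. For the BARS algorithm, the known bound on both the policy tracking error and the squared hypergradient is $O(1/\sqrt K)$ after $K$ iterations. The standard routes to a faster rate either stop at $K^{-2/3}$ or pay for the number of reward parameters. This paper improves both bounds to $\tilde O(1/K)$, under the same assumption and with no more samples. The new reward update reuses a fixed sample, split into pools that successively correct one another's overfitting. The bound does not depend on the number of parameters and is logarithmic in the number of states. If only outcome evaluations are counted, the dependence on the state space disappears and the reward update runs in polynomial time. A lower bound shows that the rate is optimal up to logarithmic factors.

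## 1 INTRODUCTION

Language-model agents act over several turns, but usually receive a single success signal at the end. Reward learning converts this signal into feedback for each turn. The learned reward changes the policy, and hence the data on which the reward is fitted, so the problem has two levels.

Anonymous (2026) formalize this as Bilevel Agentic Reward Shaping (BARS). Their algorithm alternates one exact step of soft policy iteration with one stochastic hypergradient step. Their Theorem 1 bounds the average policy error and the average squared hypergradient by $O(1/\sqrt K)$. The constant in the second bound grows polynomially with the numbers of states and actions.

The obstacle to a faster rate is statistical. Estimating one gradient to squared error $1/K$ already takes about $K$ samples, so that rate calls for reusing the same samples throughout training. A reward model with many parameters can then overfit them.

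In this paper, we show that such overfitting can be corrected at a polylogarithmic cost. The contributions are the following.

1. **Near-Optimal Rate.** Audited BARS uses $K$ samples in total and attains $\tilde O(1/K)$ for both quantities, with high probability and in expectation. No realizability or gradient-domination condition is added.
2. **Sample-Based Reward Update.** The stationarity guarantee needs only a simulator, allows random environment feedback, and is independent of the parameter dimension.
3. **Second-Order Policy Tracking.** The tracking error is controlled by the squares of the reward steps. This also improves the first bound to $O(1/K)$ for the unmodified BARS algorithm.
4. **Matching Lower Bound.** With $K$ samples, every method has squared hypergradient $\Omega(1/K)$ on some instance.

## 2 RELATED WORK

**Bilevel RL.** Single-loop reward learning with soft policy iteration was analyzed by Zeng et al. (2022). Hypergradients for regularized lower levels were developed by Thoma et al. (2024) and Yang et al. (2025). To reach squared hypergradient $\epsilon$, Zeng et al. (2026) use $\tilde O(\epsilon^{-3})$ samples, and Saxena et al. (2026) and Gaur et al. (2026) use $\tilde O(\epsilon^{-2})$. These last three works treat infinite horizons under different assumptions. We obtain $\tilde O(\epsilon^{-1})$ in the finite-horizon setting of BARS.

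**Stochastic Nonconvex Optimization.** Variance reduction needs $O(\epsilon^{-3/2})$ samples (Fang et al., 2018). This is optimal for black-box gradient oracles (Arjevani et al., 2023), including policy-gradient oracles (Paczolay et al., 2026). Our algorithm lies outside those models because it evaluates the gradient formula on data it has not observed. Uniform convergence gives $\tilde O(d/\epsilon)$ samples for $d$ parameters (Mei et al., 2018). We remove the factor $d$.

**Adaptive Data Analysis.** Several of our ideas come from this area. Updating a synthetic distribution only when it fails a query is due to Hardt & Rothblum (2010). Counting transcripts follows Dwork et al. (2015) and Blum & Hardt (2015), and checking one mechanism against a holdout follows Rogers et al. (2020). Feldman et al. (2017) and Livni (2024) treat gradients as statistical queries, and Huh (2026) studies distributions with bounded density relative to a known one.

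The classical mechanism for many queries has cost $\alpha^{-3}$ at accuracy $\alpha$ (Bassily et al., 2016). Lyu & Talwar (2024) asked whether this is necessary, and Gribelyuk et al. (2026) take up the question of mechanisms with dependence $\alpha^{-2}$. Lemma 1 contains a mechanism of that kind, and we claim no priority for it as a statement about scalar queries. We prove it in full because we need an explicit measure and a cost that depends only on a density ratio.

**Regularized Planning.** Grill et al. (2019) and Meunier et al. (2025) estimate soft values at a cost independent of the number of states. Our estimator applies the power-series Bernoulli factory (Wästlund, 1999; Mendo, 2019) to the soft Bellman equations. Our tracking bound is a moving-reward counterpart of the local quadratic convergence of soft policy iteration (Cen et al., 2022).

## 3 PRELIMINARIES

States are interaction histories, so the finite state space $\mathcal S$ splits into layers $\mathcal S_1,\dots,\mathcal S_T$. The prompt $x=s_1$ is drawn from $\mathcal D$. A response $a$ from the finite set $\mathcal A$ leads to a state $s'\sim P(\cdot|s,a)$ in the next layer. The outcome reward $r_{\rm succ}(s,a)\in\{0,1\}$ vanishes before turn $T$.

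Fix a discount $\gamma\in(0,1]$, a coefficient $\beta>0$ and a reference policy $\pi_{\rm ref}>0$. The soft values of a policy $\pi$ under a reward $r$ vanish after turn $T$ and satisfy

$$Q_r^\pi(s,a)=r(s,a)+\gamma E_{s'}V_r^\pi(s'),\qquad V_r^\pi(s)=E_{a\sim\pi}\Big[Q_r^\pi(s,a)-\beta\log\frac{\pi(a|s)}{\pi_{\rm ref}(a|s)}\Big].\tag{1}$$

The optimal policy $\pi_r$ and its values are given by (Haarnoja et al., 2017)

$$Q_r^*=r+\gamma E_{s'}V_r^*,\qquad V_r^*=\beta\log E_{a\sim\pi_{\rm ref}}e^{Q_r^*/\beta},\qquad \pi_r=\pi_{\rm ref}\,e^{(Q_r^*-V_r^*)/\beta}.\tag{2}$$

For a measure $p$ and a function $f$ on a finite set, $p(f)$ denotes $\sum_zp(z)f(z)$. We write $fp$ for the measure with density $f$ relative to $p$.

## 4 PROBLEM FORMULATION

### 4.1 Bilevel objective

We use the BARS reward. For $\theta\in\mathbb R^d$ and $s\in\mathcal S_t$,

$$r_\theta(s,a)=r_{\rm succ}(s,a)+\gamma^{1-t}\log\frac{\pi_\theta(a|s)}{\pi_{\rm ref}(a|s)}.$$

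A trajectory $y$ has reward $r_\theta(y)=\sum_t\gamma^{t-1}r_\theta(s_t,a_t)$. With $\sigma$ the sigmoid, its cross-entropy loss $l_{\rm ce}(\theta;y)$ is $-\log\sigma(r_\theta(y))$ if it succeeds and $-\log\sigma(-r_\theta(y))$ otherwise. A group of $m\ge2$ trajectories has loss

$$\ell(\theta;y^{1:m})=\frac1m\sum_jl_{\rm ce}(\theta;y^j)-\frac{\lambda}{n_{\rm pair}}\sum_{y^i\text{ succeeds},\ y^j\text{ fails}}\log\sigma\big(r_\theta(y^i)-r_\theta(y^j)\big).$$

The second, DPO-style term is zero if there is no such pair. In BARS it can be read with $n_{\rm pair}$ equal to the number of pairs (its Lemma 2) or to $m(m-1)$ (its equations (11)–(12)). Our results hold for both readings.

Let $L_x(\theta)$ be the mean of $\ell$ over $m$ independent trajectories of $\pi_{r_\theta}$ from the prompt $x$. The objective is

$$L(\theta)=E_{x\sim\mathcal D}\,L_x(\theta).$$

BARS also considers the hypergradient evaluated at a given policy $\pi$:

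$$\nabla L(\theta,\pi)=E_{x\sim\mathcal D,\ y^{1:m}\sim\pi}\Big[\nabla_\theta\ell+\frac{\ell}{\beta}\sum_{j,t}\big(\nabla_\theta Q^\pi_{r_\theta}(s_t^j,a_t^j)-\nabla_\theta V^\pi_{r_\theta}(s_t^j)\big)\Big].\tag{3}$$

Here $\pi$ is held fixed when differentiating. At $\pi=\pi_{r_\theta}$ this equals $\nabla L(\theta)$ (Appendix A.2).

### 4.2 Access models

The policies $\pi_{\rm ref}$ and $\pi_\theta$ are always known. We allow $N$ counted calls in one of three models.

- **Exact environment (E).** $P$ and $r_{\rm succ}$ are known, as the exact policy evaluation in BARS presupposes. Draws from $\mathcal D$ are counted.
- **Simulator (S).** A call returns a prompt, a next state from a previously reached state, or an outcome. All calls are counted.
- **Costly verifier (V).** The calls are those of (S), but only outcome evaluations are counted.

**Remark (comparison with BARS).** BARS draws at least one prompt and one scored rollout per iteration, so $N=K$ is within its budget. We keep its idealized policy step and, as it does, leave that step out of the budget. Our reward update never reads the resulting policies. The guarantee for $\nabla L(\theta_k)$ therefore holds even if the policy step is deleted.

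## 5 ALGORITHM AND CONVERGENCE GUARANTEE

Sample reuse requires data whose law does not move with $\theta$. A *representation* consists of a finite set $\mathcal Z$ of records, an unknown distribution $\mu$ and a known distribution $\nu$ on $\mathcal Z$, and a known map $g(\theta;z)\in\mathbb R^d$. A draw from $\mu$ must cost at most $D$ counted calls, and

$$\mu\le e^M\nu,\qquad \|g(\theta;z)\|\le G,\qquad \|\mu(g(\theta;\cdot))-\nabla L(\theta)\|\le b.\tag{4}$$

Lemma 2 constructs one in each model. Below, $C_L$ is the smoothness constant in (15), and $\zeta\in(0,1/2)$ is a confidence parameter.

> **Algorithm 1: Audited BARS**
>
> **Input:** $\theta_0$, iteration count $K$, budget $N$, confidence $\zeta$.
>
> 1. Set $J=\lceil\log_2N\rceil$ and $n=\lfloor N/(JD)\rfloor$. Draw $J$ pools of $n$ independent records from $\mu$, with empirical distributions $\hat\mu_1,\dots,\hat\mu_J$.
> 2. Set $\pi_0=\pi_{\rm ref}$, and set the functions $v_1,\dots,v_J:\mathcal Z\to\mathbb R$ to zero.
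> 3. For $k=0,\dots,K-1$:
>    - **Policy update:** compute $\pi_{k+1}$ by (5).
>    - **Audit:** run audits at $\theta_k$ until one passes.
>    - **Reward alignment:** set $g_k=p_J(g(\theta_k;\cdot))$ using (6), and $\theta_{k+1}=\theta_k-g_k/C_L$.
>
> At most $K+n$ audits are run in total. If more would be needed, the remaining $g_k$ are set to zero.

**Policy Update.** This is one step of soft policy iteration, with the policy evaluation (1):

$$\pi_{k+1}(a|s)\propto\pi_{\rm ref}(a|s)\exp\big(Q^{\pi_k}_{r_{\theta_k}}(s,a)/\beta\big).\tag{5}$$

**Reward Alignment.** Fix the constants

$$I=\Big\lceil8\log\frac{2(K+n)}\zeta\Big\rceil,\qquad\Gamma=\log\frac{12JI(K+n)}\zeta,\qquad v_\star=\log\frac{2J+2}{2J+1},$$

$$R=\frac{M+\log n}{v_\star},\qquad\delta=\sqrt{\frac{1200R\Gamma}n},\qquad\eta=\frac\delta{60R}.$$

The functions $v_j$ define a chain of measures. Each level reweights the previous one and adds mass from $\nu$:

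$$p_0=0,\qquad p_j=w(v_j)\,p_{j-1}+\nu_{v_j},\tag{6}$$

where

$$w(v)=\frac{e^{\min(v,v_\star)}}{2-e^{\min(v,v_\star)}},\qquad\nu_v=\frac{2e^{Rv}}{n+\nu(e^{Rv})}\,\nu.$$

An *audit* at $\theta$ draws $I$ independent uniform vectors $\xi\in\{\pm1\}^d$. For each of them in turn, it forms the test

$$q_J(z)=\operatorname{clip}_{[-1,1]}\frac{\langle\xi,g(\theta;z)\rangle}{G\sqrt{2\log n}},\qquad q_{j-1}=w(v_j)\,q_j,\qquad e_j=\hat\mu_j(q_j)-p_j(q_j).\tag{7}$$

It then scans $j=1,\dots,J$. At the first $j$ with $|e_j|>j\delta$, it makes the *repair*

$$v_j\leftarrow v_j+\eta\operatorname{sgn}(e_j)\,q_j,$$

and the audit ends in failure. The audit passes if none of its $I$ tests causes a repair.

The first pool may be badly overfitted. However, it affects the run only through its repairs, and we show that the second pool needs at most a quarter as many. The same holds at every level. The last pool thus makes no repair and acts as an untouched holdout.

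**Lemma 1.** *Suppose $\mu\le e^M\nu$, $\|g\|\le G$ and $2\le n<4^{J-1}$. With probability at least $1-\zeta$, every iteration contains a passed audit and*

$$\|g_k-\mu(g(\theta_k;\cdot))\|\le8G(J+1)\delta\sqrt{2\log n}\qquad\text{for all }k<K.$$

*In every run, $\|g_k\|\le4JG$.*

The remaining statements use the assumption of BARS.

**Assumption 1.** *For all $\theta,s,a$, we have $\|\nabla_\theta\log\pi_\theta(a|s)\|\le C$, $\|\nabla_\theta^2\log\pi_\theta(a|s)\|\le\bar C$ and $|r_\theta(s,a)|\le\tilde C$.*

Write $C_1=\gamma^{1-T}C$ and $C_2=\gamma^{1-T}\bar C$ for the resulting bounds on the derivatives of $r_\theta$. Constants in $O(\cdot)$ depend only on $T,m,\lambda,\beta,\gamma,C,\bar C,\tilde C$. They never depend on $d$, $|\mathcal S|$ or $|\mathcal A|$.

**Lemma 2.** *Under Assumption 1, there are representations with the following parameters.*

| Model | $D$ | $G$ | $M$ | $b$ |
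|---|---|---|---|---|
| E | $1$ | $G_0$ of (15) | $\log\lvert\mathcal S\rvert$ | $0$ |
| S | $O(\log N)$ | $O(\log N)$ | $D\log(2\lvert\mathcal S\rvert)$ | $O(1/N)$ |
| V | $O(\log N)$ | $O(\log N)$ | $D\log2$ | $O(\log N/\sqrt N)$ |

*In model V, the representation is built from uncounted calls, and $|\mathcal Z|\le dN^{O(1)}\log(2K/\zeta)$. With probability at least $1-\zeta$, its bound $b$ holds throughout the ball $\|\theta-\theta_0\|\le4JGK/C_L$.*

**Lemma 3.** *Let Assumption 1 hold, let $(\theta_k)$ be any sequence, and generate $(\pi_k)$ by (5) from $\pi_0=\pi_{\rm ref}$. Then both*

$$\sum_{k<K}\|\log\pi_{k+1}-\log\pi_{r_{\theta_k}}\|_\infty\qquad\text{and}\qquad\sum_{k<K}\max_s{\rm KL}\big(\pi_k(\cdot|s)\,\|\,\pi_{r_{\theta_k}}(\cdot|s)\big)$$

*are at most*

$$\frac{2eT^2\tilde C}\beta+\frac{4eT^5C_1^2}{\beta^2}\sum_{k<K}\|\theta_{k+1}-\theta_k\|^2.$$

The steps of the original BARS algorithm have length $O(1/\sqrt K)$. Lemma 3 therefore gives it an average tracking error of $O(1/K)$.

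**Theorem 1.** *Let Assumption 1 hold, and let $N$ exceed a sufficiently large constant. Put $\Lambda=\log(2|\mathcal S|)$ in models E and S, put $\Lambda=1$ in model V, and define*

$$\varepsilon^2=\frac{\Lambda\,\log^9N\,\log(NK/\zeta)}N.$$

*Algorithm 1 makes at most $N$ counted calls. With probability at least $1-2\zeta$,*

$$\frac1K\sum_{k=0}^{K-1}\|\log\pi_{k+1}-\log\pi_{r_{\theta_k}}\|_\infty=O\Big(\frac1K+\varepsilon^2\Big),$$

$$\frac1K\sum_{k=0}^{K-1}\Big(\|\nabla L(\theta_k)\|^2+\|\nabla L(\theta_k,\pi_k)\|^2\Big)=O\Big(\frac1K+\varepsilon^2\Big).$$

*For $N=K$ and $\zeta=1/K$, both averages have expectation $O(\Lambda\log^{10}K/K)$. In model E, the hidden constants are polynomial in $T,m,\lambda,1/\beta,C_1,C_2,\tilde C$.*

Theorem 1 shows that (i) the policy error decays at rate $\tilde O(1/K)$ uniformly over state-action pairs, and (ii) $\tilde O(\Lambda/\epsilon)$ samples suffice for squared hypergradient $\epsilon$, whatever the size of the reward model. For token sequences, $\log|\mathcal S|$ is of the order of the context length times the logarithm of the vocabulary size. The proofs are in Appendix A.

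**Computational Cost.** An audit takes $|\mathcal Z|$ evaluations of $g$ and $O(I(d+J)|\mathcal Z|)$ real-arithmetic operations. In model V, the reward update therefore takes polynomially many operations and policy evaluations in $d$, $N$, $K$ and $\log(1/\zeta)$. The degree depends on the problem constants. In models E and S, the cost also grows with the size of the state space.

## 6 LOWER BOUND

The rate cannot be improved beyond logarithmic factors, even with one turn and one parameter.

**Theorem 2.** *Fix $\beta\in(0,1/2]$, $\lambda\ge0$ and $m\ge2$. There is $c>0$, depending only on $\lambda$, with the following property. For every procedure that outputs $\hat\theta$ using at most $N\ge1$ counted calls, some instance with $T=d=1$, $C=1$ and $\bar C=\tilde C=2$ satisfies*

$$E\|\nabla L(\hat\theta)\|^2\ge\begin{cases}c/N&\text{in model E},\\ c\,e^{1/\beta}/N&\text{in models S and V, if }N\ge e^{1/\beta}.\end{cases}$$

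Taking $\hat\theta$ to be a uniformly chosen iterate gives the same bound for averages. The second case also shows that polynomial dependence on $1/\beta$ is impossible when outcomes must be queried.

## 7 CONCLUSION

Both $O(1/\sqrt K)$ guarantees for bilevel agentic reward shaping can be replaced by $\tilde O(1/K)$, with no further assumption and no additional samples. The stationarity rate is optimal up to logarithms. The proof combines a fixed sampling law for the hypergradient, pools that correct one another, and a second-order bound for soft policy iteration.

## A PROOFS

### A.1 Proof of Lemma 1

We have $R\ge1$, $\Gamma\ge2$ and $0<w\le1+1/J$. Since $w'=w(1+w)$ below $v_\star$, the function $w$ is $6$-Lipschitz. By (6) and (7),

$$\|q_j\|_\infty\le e,\qquad p_J(1)\le2\sum_{i<J}(1+1/J)^i\le4J.$$

This proves $\|g_k\|\le4JG$.

Let $\bar I=I(K+n)$ be the maximal number of tests, and let $\varrho_j$ be the total number of repairs at level $j$. Put $\hat\mu_0=0$ and $e_0=0$, and define

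$$W(v)=\int_0^vw,\qquad H(v)=\frac2R\log\Big(1+\frac{\nu(e^{Rv})}n\Big),\qquad\Phi_j(v)=\hat\mu_{j-1}(W(v))+H(v)-\hat\mu_j(v).$$

**Step 1: each repair lowers its potential.** By (6) and (7), $p_j(q_j)=p_{j-1}(q_{j-1})+\nu_{v_j}(q_j)$. The derivative of $\Phi_j$ at $v_j$ in direction $q_j$ is therefore

$$\hat\mu_{j-1}(q_{j-1})+\nu_{v_j}(q_j)-\hat\mu_j(q_j)=e_{j-1}-e_j.$$

At a repair of level $j$, we have $|e_j|>j\delta$ and $|e_{j-1}|\le(j-1)\delta$. The derivative in direction $\operatorname{sgn}(e_j)q_j$ is then below $-\delta$.

Along this line, the second derivative of $H$ is $2R$ times the variance of a variable bounded by $e$ in absolute value. The derivative of $\Phi_j$ is thus Lipschitz with constant $6e^2+2Re^2\le60R$. Hence the repair lowers $\Phi_j$ by at least $\eta\delta-30R\eta^2=10\Gamma/n$.

Repairs at other levels leave $\Phi_j(v_j)$ unchanged, and $\Phi_j(0)\le2/n\le\Gamma/n$. At the end of the run,

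$$\Phi_j(v_j)\le(1-10\varrho_j)\,\Gamma/n.\tag{8}$$

**Step 2: a pool is seen only through its repairs.** Draw the sign vectors for all $K+n$ possible audits in advance. Fix $j$, and condition on these vectors and on all pools except pool $j$.

A *list* is a set of test positions, each with a sign. There are at most $(2\bar I)^\varrho$ lists of size $\varrho$. Given a list, *replay* the algorithm with one change: when a scan reaches level $j$, repair exactly if the current position is listed, and use the listed sign. A replay never reads pool $j$, so its final functions are fixed under our conditioning. The replay of the actual list of level-$j$ repairs is the actual run.

For a fixed function $\varphi$, Markov's inequality applied to $e^{n\hat\mu_j(\varphi)}$ gives

$$\Pr\big[\hat\mu_j(\varphi)>\log\mu(e^\varphi)+u/n\big]\le e^{-u}.$$

For each list of size $\varrho$, apply this with $u=(\varrho+1)\Gamma$ to the final $v_j$ and $-W(v_{j+1})$ of its replay. Since $\sum_{\varrho\ge0}(2\bar I)^\varrho e^{-(\varrho+1)\Gamma}\le2e^{-\Gamma}$, the following hold at the end of the actual run, except with probability $4Je^{-\Gamma}$:

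$$\hat\mu_j(v_j)\le\log\mu(e^{v_j})+(\varrho_j+1)\Gamma/n\qquad(1\le j\le J),\tag{9}$$

$$-\hat\mu_{j-1}(W(v_j))\le\log\mu(e^{-W(v_j)})+(\varrho_{j-1}+1)\Gamma/n\qquad(2\le j\le J).\tag{10}$$

Now consider the replay of the empty list at level $J$. Its tests are independent of pool $J$. By Hoeffding's inequality, except with probability $2\bar Ie^{-\Gamma}$, all of them satisfy

$$|\hat\mu_J(q_J)-\mu(q_J)|\le\sqrt{2\Gamma/n}\le\delta.\tag{11}$$

Let $\mathcal E$ be the event that (9)–(11) hold. Its complement has probability at most $6J\bar Ie^{-\Gamma}=\zeta/2$.

**Step 3: the repair counts decay geometrically.** For real $v\le v_\star$, we have $W(v)=-\log(2-e^v)$, so $e^v+e^{-W(v)}=2$. As $W$ is increasing, it follows that $e^v+e^{-W(v)}\le2e^{(v-v_\star)_+}$ for every real $v$.

For any function $v$, Jensen's inequality and $\mu\le e^M\nu$ give

$$2\log\mu\big(e^{(v-v_\star)_+}\big)\le\frac2R\log\mu\big(e^{R(v-v_\star)_+}\big)\le\frac2R\log\big(1+e^{M-Rv_\star}\nu(e^{Rv})\big)=H(v).$$

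Together with the AM–GM inequality, $v_\star\le1$ and $H\ge0$, this yields

$$\log\mu(e^v)+\log\mu(e^{-W(v)})\le H(v),\qquad\log\mu(e^v)\le1+H(v).\tag{12}$$

Work on $\mathcal E$. For $j\ge2$, inequalities (9), (10) and (12) give $\Phi_j(v_j)\ge-(\varrho_j+\varrho_{j-1}+2)\Gamma/n$. Comparing with (8),

$$9\varrho_j\le\varrho_{j-1}+3.$$

The counts are integers, so $\varrho_j=0$ if $\varrho_{j-1}\le5$. In all cases, $\varrho_j\le\varrho_{j-1}/4$.

For $j=1$, inequalities (9) and (12) give $\Phi_1(v_1)\ge-1-(\varrho_1+1)\Gamma/n$. Hence $9\varrho_1\le2+n/\Gamma$, and so $\varrho_1\le n/2$.

It follows that $\sum_j\varrho_j\le n$, so $K$ audits pass within the limit. Also $\varrho_J\le n4^{1-J}<1$. The actual run is therefore the replay of the empty list at level $J$. By (11), every test of a passed audit satisfies

$$|(p_J-\mu)(q_J)|\le\tau:=(J+1)\delta.\tag{13}$$

**Step 4: from scalar tests to gradients.** Condition on the pools and on the history before an audit, but not on $\mathcal E$. Put $a_n=\sqrt{2\log n}\ge1$ and $u=(p_J-\mu)(g(\theta;\cdot))/G$.

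For each $z$, Hoeffding's inequality bounds the clipping error by

$$E_\xi\big|\langle\xi,g(\theta;z)\rangle/G-a_nq_J(z)\big|\le\int_{a_n}^\infty2e^{-t^2/2}\,dt\le2/n.$$

The measure $p_J+\mu$ has mass at most $5J$, and $\delta\ge69/n$. By Markov's inequality, with probability at least $15/16$,

$$|\langle\xi,u\rangle-a_n(p_J-\mu)(q_J)|\le160J/n\le3a_n\tau.$$

Since $E\langle\xi,u\rangle^4\le3\|u\|^4$, the Paley–Zygmund inequality gives $|\langle\xi,u\rangle|\ge\|u\|/2$ with probability at least $3/16$.

Suppose $\|u\|>8a_n\tau$. Then each of the $I$ sign vectors independently produces a test violating (13) with probability at least $1/8$. The probability that some audit has $\|u\|>8a_n\tau$ and draws no such vector is at most $(K+n)e^{-I/8}\le\zeta/2$.

Outside this event and on $\mathcal E$, every passed audit has $\|u\|\le8a_n\tau$. ∎

### A.2 Preliminary bounds

Put $r_{\max}=\tilde C+1$. This bounds $|r_\theta|$ even if the outcome is replaced by an arbitrary bit.

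Every loss term in $\ell$ has the form $\log(1+e^u)$, with $|u|\le2Tr_{\max}$, $\|\nabla u\|\le2TC_1$ and $\|\nabla^2u\|\le2TC_2$. The weights of these terms sum to at most $1+\lambda$. Hence $0\le\ell\le\ell_0$, $\|\nabla\ell\|\le\ell_1$ and $\|\nabla^2\ell\|\le\ell_2$, where

$$\ell_0=(1+\lambda)(1+2Tr_{\max}),\qquad\ell_1=2(1+\lambda)TC_1,\qquad\ell_2=(1+\lambda)(T^2C_1^2+2TC_2).$$

Differentiating (2), with moments taken over $a\sim\pi_{r_\theta}(\cdot|s)$, gives

$$\nabla V^*=E\,\nabla Q^*,\qquad\nabla^2V^*=E\,\nabla^2Q^*+\beta^{-1}\operatorname{Cov}(\nabla Q^*).$$

The first identity is also the recursion for $\nabla_\theta V^\pi_{r_\theta}$ at $\pi=\pi_{r_\theta}$, so the two gradients agree. By backward induction, the gradients of $Q^*$ and $V^*$ have norm at most $TC_1$. Their Hessians have norm at most $TC_2+T^3C_1^2/\beta$. Therefore

$$\|\nabla\log\pi_{r_\theta}\|\le C_\pi:=\frac{2TC_1}\beta,\qquad\|\nabla^2\log\pi_{r_\theta}\|\le C_\pi':=\frac{2TC_2}\beta+\frac{2T^3C_1^2}{\beta^2}.\tag{14}$$

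With $\Psi=\sum_{j,t}\nabla\log\pi_{r_\theta}(a_t^j|s_t^j)$, we have

$$\nabla L_x=E[\nabla\ell+\ell\Psi],\qquad\nabla^2L_x=E\big[\nabla^2\ell+\nabla\ell\,\Psi^\top+\Psi\nabla\ell^\top+\ell(\Psi\Psi^\top+\nabla\Psi)\big].$$

This proves that (3) equals $\nabla L(\theta)$ at $\pi=\pi_{r_\theta}$. It also gives $\|\nabla L_x\|\le G_0$ and $\|\nabla^2L_x\|\le C_L$, where

$$G_0=\ell_1+\ell_0mTC_\pi,\qquad C_L=1+\ell_2+2\ell_1mTC_\pi+\ell_0\big((mTC_\pi)^2+mTC_\pi'\big).\tag{15}$$

### A.3 Proof of Lemma 2

In model E, take $\mathcal Z=\mathcal S_1$, $\mu=\mathcal D$, $\nu$ uniform and $g(\theta;x)=\nabla L_x(\theta)$. The other models need an unbiased estimator of $L$ whose sampling law does not depend on $\theta$.

**Step 1: estimating a power series.** Let $F(x)=\sum_{i\ge0}F_ix^i$ be nonconstant, with $F_i\ge0$ and radius of convergence greater than one. Let $X_1,X_2,\dots$ be independent copies of $X\in[0,1]$. Independently draw $\iota\ge1$ with $\Pr[\iota=i]=F_i/(F(1)-F(0))$, and set

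$$[F](X)=F(0)+(F(1)-F(0))\prod_{l=1}^\iota X_l.$$

This variable lies in $[F(0),F(1)]$ and has mean $F(EX)$. The generating function of $\iota$ has radius of convergence greater than one.

**Step 2: estimating the optimal policy.** Put $B_t=r_{\max}\sum_{i=0}^{T-t}\gamma^i$. For $s\in\mathcal S_t$, define

$$\alpha(s,a)=e^{(Q^*_{r_\theta}(s,a)-B_t)/\beta},\qquad\bar\alpha(s)=E_{a\sim\pi_{\rm ref}}\alpha(s,a),\qquad U(s)=-\log\bar\alpha(s).$$

With $U=0$ after turn $T$, equations (2) become

$$\alpha(s,a)=e^{(r_\theta(s,a)-r_{\max})/\beta}\,e^{-\gamma E_{s'}U(s')},\qquad\frac{\pi_{r_\theta}(a|s)}{\pi_{\rm ref}(a|s)}=\frac{\alpha(s,a)}{\bar\alpha(s)}.\tag{16}$$

Let $u_t=2(T-t+1)r_{\max}/\beta$ and $\kappa_t=1-e^{-u_t}$. We construct unbiased estimators $\hat\alpha(s,a)\in[e^{-u_t},1]$ backwards in $t$, using fresh randomness for every copy.

At $t=T$, query the outcome and set $\hat\alpha(s,a)=e^{(r_\theta(s,a)-r_{\max})/\beta}$.

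Given the estimators on layer $t$, let $X=(1-\hat\alpha(s,A))/\kappa_t\in[0,1]$ with $A\sim\pi_{\rm ref}(\cdot|s)$. By Step 1,

$$\hat U(s)=\big[x\mapsto-\log(1-\kappa_tx)\big](X)\in[0,u_t],\qquad\hat Y(s)=\big[x\mapsto(1-\kappa_tx)^{-1}\big](X)\in[1,e^{u_t}]$$

have means $U(s)$ and $1/\bar\alpha(s)$, respectively.

For $t<T$, let $X'=1-\hat U(S')/u_{t+1}\in[0,1]$ with $S'\sim P(\cdot|s,a)$, and set

$$\hat\alpha(s,a)=e^{(r_\theta(s,a)-r_{\max})/\beta}\,\big[x\mapsto e^{\gamma u_{t+1}(x-1)}\big](X').$$

This lies in $[e^{-u_t},1]$ and has mean $\alpha(s,a)$ by (16), which completes the construction.

Now draw $x\sim\mathcal D$ and $m$ trajectories from $\pi_{\rm ref}$, and put

$$f(\theta;z)=\ell(\theta;y^{1:m})\prod_{j,t}\hat\alpha(s_t^j,a_t^j)\,\hat Y(s_t^j).$$

The record $z$ lists all indices $\iota$, states, actions and outcomes used. Its law does not involve $\theta$. Given the trajectories, the factors are independent, so (16) gives $Ef(\theta;z)=L(\theta)$ for every $\theta$.

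**Step 3: size and derivatives.** Call the collection of indices $\iota$ the *shape* of $z$. The law of each index depends only on its layer and its series. The shape can thus be drawn first, without any call. It determines the number $|z|$ of states, actions and outcomes in the record.

Suppose a count has a finite exponential moment. Then so does the sum of $\iota$ independent copies, because its moment generating function is the generating function of $\iota$ composed with that of the count. Backward induction gives a constant $\kappa>0$ with $Ee^{\kappa|z|}\le2$.

Next, suppose factors $X_l\in[0,1]$ satisfy $\|\nabla X_l\|\le cn_l$ and $\|\nabla^2X_l\|\le c'n_l^2$, where $c'\ge c^2$. By the product rule, their product satisfies the same bounds with $\sum_ln_l$ in place of $n_l$. Apply this with $n_l$ counting occurrences of $r_\theta$. Each affine rescaling changes $c$ and $c'$ by a constant factor, and only $O(T)$ rescalings are nested. Hence, for some constants $c,c'$,

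$$\|\nabla f(\theta;z)\|\le c|z|,\qquad\|\nabla^2f(\theta;z)\|\le c'|z|^2.\tag{17}$$

These bounds hold for every record with states in the correct layers, arbitrary actions and arbitrary outcome bits. By dominated convergence, $E\nabla f(\theta;z)=\nabla L(\theta)$.

**Step 4: model S.** Let $D=\lceil\kappa^{-1}\log(2N^2)\rceil$, so that $\Pr[|z|>D]\le N^{-2}$. Let $\mathcal Z$ consist of all records as above with $|z|\le D$, and let $\mu$ be the law of $z$ conditioned on $|z|\le D$. Rejecting shapes is free, so a draw from $\mu$ costs at most $D$ calls.

Take $g=\nabla f$ and $G=cD$. By (17) and the Cauchy–Schwarz inequality,

$$\|\mu(g(\theta;\cdot))-\nabla L(\theta)\|\le\frac{cD}{N^2}+\frac{c\sqrt{E|z|^2}}N=O(1/N).$$

Let $\nu$ use the same laws for shapes and actions, with states uniform in their layers and outcomes independent fair bits. Each state or outcome contributes a likelihood ratio of at most $2|\mathcal S|$. Thus $\mu\le(2|\mathcal S|)^D\nu$.

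**Step 5: model V.** Take a net $\mathcal N$ of the ball in the lemma, with mesh $G/(c'D^2\sqrt N)$ and $\log|\mathcal N|=O(d\log(NK))$. Take also a $1/2$-net $\mathcal U$ of the unit sphere, with $|\mathcal U|\le5^d$. Draw

$$N'=\lceil N\log(|\mathcal N||\mathcal U|/\zeta)\rceil$$

records from the law $\mu$ of Step 4, leaving their outcomes unevaluated. This is possible because no draw depends on an outcome.

The new record space consists of an index $i\le N'$ together with an assignment of outcome bits to record $i$. Its size is at most $N'2^D\le dN^{O(1)}\log(2K/\zeta)$. Let $\mu'$ choose $i$ uniformly and use the true outcomes. Let $\nu'$ choose $i$ uniformly and use fair bits. Then $\mu'\le2^D\nu'$, and a draw from $\mu'$ costs at most $D$ outcome evaluations.

For each $(\theta,u)\in\mathcal N\times\mathcal U$, Hoeffding's inequality gives

$$\langle u,(\mu'-\mu)(g(\theta;\cdot))\rangle\le G\sqrt{2/N}$$

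except with probability $e^{-N'/N}$. A union bound and (17) show that, with probability at least $1-\zeta$,

$$\|(\mu'-\mu)(g(\theta;\cdot))\|\le2G\sqrt{2/N}+2G/\sqrt N$$

throughout the ball. Together with Step 4, this proves the claim for $(\mu',\nu',g)$. ∎

### A.4 Proof of Lemma 3 (lower-level convergence)

Use the subscript $k$ for the reward $r_{\theta_k}$, and write $\pi_k^*=\pi_{r_{\theta_k}}$. By (2), $V_k^*(s)=Q_k^*(s,a)-\beta\log(\pi_k^*/\pi_{\rm ref})(a|s)$ for every $a$. Subtracting (1) and iterating gives, for any $\pi$ and $s\in\mathcal S_t$,

$$\frac{V_k^*(s)-V_k^\pi(s)}\beta=E^\pi\Big[\sum_{i=t}^T\gamma^{i-t}\,{\rm KL}\big(\pi(\cdot|S_i)\,\|\,\pi_k^*(\cdot|S_i)\big)\,\Big|\,S_t=s\Big].\tag{18}$$

Define $\mathcal G_{k,t}=\max_{s\in\mathcal S_t}(V_k^*(s)-V_k^{\pi_k}(s))/\beta$, with $\mathcal G_{k,T+1}=0$.

**Step 1: the gaps control both errors.** On layer $t$, we have $0\le Q_k^*-Q_k^{\pi_k}\le\beta\mathcal G_{k,t+1}$. Since $\pi_{k+1}\propto\pi_k^*e^{-(Q_k^*-Q_k^{\pi_k})/\beta}$, this gives

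$$|\log\pi_{k+1}-\log\pi_k^*|\le\mathcal G_{k,t+1}.$$

By (18), also ${\rm KL}(\pi_k\|\pi_k^*)\le\mathcal G_{k,t}$ on layer $t$. It suffices to bound $\sum_k\max_t\mathcal G_{k,t}$.

**Step 2: policy improvement.** Backward induction shows that

$$V_k^{\pi_{k+1}}\ge\beta\log E_{a\sim\pi_{\rm ref}}e^{Q_k^{\pi_k}/\beta}\ge V_k^{\pi_k}.$$

Indeed, the claim on the next layer gives $Q_k^{\pi_{k+1}}\ge Q_k^{\pi_k}$. The first inequality then follows from (1) and (5), and the second is the Gibbs variational principle. The middle term is at least $V_k^*-\beta\mathcal G_{k,t+1}$ on layer $t$. On that layer, therefore,

$$V_k^*-V_k^{\pi_{k+1}}\le\beta\mathcal G_{k,t+1}.\tag{19}$$

**Step 3: moving the reward.** Fix a state and put $X=\log(\pi_k^*/\pi_{k+1}^*)$. By (14), $|X|\le x_k:=C_\pi\|\theta_{k+1}-\theta_k\|$.

Since $E_{\pi_k^*}e^{-X}=1$, Hoeffding's lemma gives $E_{\pi_k^*}X\le x_k^2/2$. For any $\pi$, the variational principle and Hoeffding's lemma then give

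$$E_\pi X\le\frac1T{\rm KL}(\pi\|\pi_k^*)+\frac1T\log E_{\pi_k^*}e^{TX}\le\frac1T{\rm KL}(\pi\|\pi_k^*)+Tx_k^2.$$

Hence ${\rm KL}(\pi\|\pi_{k+1}^*)\le(1+1/T)\,{\rm KL}(\pi\|\pi_k^*)+Tx_k^2$. Insert this into (18) with $\pi=\pi_{k+1}$, and use (19):

$$\mathcal G_{k+1,t}\le(1+1/T)\,\mathcal G_{k,t+1}+T^2x_k^2.$$

This recursion ends within $T$ steps, and $(1+1/T)^T\le e$. Also $\mathcal G_{0,t}\le2T\tilde C/\beta$, because $\pi_0=\pi_{\rm ref}$. Thus

$$\max_t\mathcal G_{k,t}\le\frac{2eT\tilde C}\beta\mathbf 1\{k<T\}+eT^2\sum_{i=\max(0,k-T)}^{k-1}x_i^2.$$

Summing over $k<K$ proves the lemma. ∎

### A.5 Proof of Theorem 1 (upper-level convergence)

The pools cost at most $JnD\le N$ calls. For large $N$, we have $2\le n<4^{J-1}$ and $n\ge N/(2JD)$. Since $\|g_k\|\le4JG$, all iterates lie in the ball of Lemma 2. In model V, we apply Lemma 1 conditionally on the representation.

As $v_\star\ge1/(2J+2)$, we have $R\le(2J+2)(M+\log n)$. Lemmas 1 and 2 show that, with probability at least $1-2\zeta$,

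$$\max_{k<K}\|g_k-\nabla L(\theta_k)\|^2=O\Big(b^2+\frac{G^2D(M+\log N)\log^5N\,\log(NK/\zeta)}N\Big)=O(\varepsilon^2).\tag{20}$$

Smoothness and the update rule give

$$L(\theta_{k+1})\le L(\theta_k)-\frac{\|\nabla L(\theta_k)\|^2}{2C_L}+\frac{\|g_k-\nabla L(\theta_k)\|^2}{2C_L}.$$

Summing and using $0\le L\le\ell_0$,

$$\frac1K\sum_{k<K}\|\nabla L(\theta_k)\|^2\le\frac{2C_L\ell_0}K+O(\varepsilon^2).\tag{21}$$

By (20) and (21), the average of $\|\theta_{k+1}-\theta_k\|^2=\|g_k\|^2/C_L^2$ is $O(1/K+\varepsilon^2)$. Lemma 3 now gives the tracking bound.

It remains to treat (3). Let $\vartheta_k$ be the largest total variation distance between $\pi_k(\cdot|s)$ and $\pi_k^*(\cdot|s)$, and couple the two policies turn by turn. Exchanging them changes $\nabla_\theta Q^\pi$ and $\nabla_\theta V^\pi$ by at most $2T^2C_1\vartheta_k$ each. It changes the law of the group by at most $mT\vartheta_k$ in total variation. The integrand in (3) has norm at most $G_0$, so

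$$\|\nabla L(\theta_k,\pi_k)-\nabla L(\theta_k)\|\le4mTG_0\vartheta_k.$$

By Pinsker's inequality and Lemma 3, the average of $\vartheta_k^2$ is $O(1/K+\varepsilon^2)$. Together with (21), this proves the second bound.

For the expectations, take $N=K$ and $\zeta=1/K$. In every run, both hypergradients have norm at most $G_0$, and Lemma 3 bounds the average tracking error by $O(1+J^2G^2)$. The failure event therefore contributes $O(\log^4K/K)$.

In model E, the only problem constants used are those of Appendix A.2 and Lemma 3, and these are polynomial. ∎

### A.6 Proof of Theorem 2

We first treat models S and V.

**Step 1: the instances.** There are two equally likely prompts $x\in\{1,2\}$. Responses are pairs $(b,i)\in\{\pm1\}\times\{1,\dots,n\}$, where $n$ is chosen below, and $\pi_{\rm ref}$ is uniform. Set

$$\pi_\theta(b,i|x)=\frac{1+b\,h_x(\theta)}{2n},\qquad h_1=\frac12+\frac{\cos\theta}4,\qquad h_2=\frac12+\frac{\sin\theta}4.$$

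Assumption 1 holds with the stated constants. Every response to prompt 2 fails. Response $(b,i)$ to prompt 1 has outcome $o_i\in\{0,1\}$. The procedure is told everything except these bits.

Let $\hat\rho=\frac1n\sum_io_i$. Under $\pi_{r_\theta}$, the sign $b$ is independent of the outcome. The success probability $p$ on prompt 1 and the probability $\omega(h)$ of $b=1$ satisfy

$$p=\frac{\hat\rho e^{1/\beta}}{1-\hat\rho+\hat\rho e^{1/\beta}},\qquad\frac\omega{1-\omega}=\Big(\frac{1+h}{1-h}\Big)^{1/\beta}.$$

For independent signs $b,b'$ with this law, define

$$F_0(h)=E\log(2+bh),\quad F_1(h)=E\log\Big(1+\frac1{e(1+bh)}\Big),\quad F_2(h)=E\log\Big(1+\frac{1+b'h}{e(1+bh)}\Big).$$

The objective is $L_p$, where

$$2L_p(\theta)=pF_1(h_1)+(1-p)F_0(h_1)+\lambda\chi(p)F_2(h_1)+F_0(h_2).\tag{22}$$

Here $\chi(p)$ is $1-p^m-(1-p)^m$ or $p(1-p)$, according to the choice of $n_{\rm pair}$. In both cases $\chi(p)=\chi(1-p)\in[0,1]$.

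**Step 2: separation.** For $h\in[1/4,3/4]$,

$$0\le\omega'=\frac{2\omega(1-\omega)}{\beta(1-h^2)}\le\frac{32}{7\beta}\Big(\frac35\Big)^{1/\beta}\le4.$$

Hence $|F_0'|,|F_1'|,|F_2'|\le c_0$ for an absolute constant $c_0\ge1$. Using $\omega'\ge0$ and $\omega\ge(1+h)/2$,

$$F_0'\ge\frac\omega{2+h}-\frac{1-\omega}{2-h}\ge\frac h{4-h^2}\ge\frac1{16}.$$

Using $\omega'\ge0$ and $\omega/(1-\omega)\ge((1+h)/(1-h))^2$,

$$F_1'\le-\frac\omega{(1+h)(1+e(1+h))}+\frac{1-\omega}{(1-h)(1+e(1-h))}\le0.$$

Differentiating (22) gives

$$8L_p'(\theta)=\cos\theta\,F_0'(h_2)-\sin\theta\,\big[pF_1'+(1-p)F_0'+\lambda\chi(p)F_2'\big](h_1).$$

Let $p_\pm=\sigma(\pm\Delta)$ with $0<\Delta\le1$. Then $p_+-p_-\ge\Delta/3$ and $\chi(p_+)=\chi(p_-)$. Put $s_0=1/(64(1+\lambda)c_0)$.

If $|\sin\theta|\le s_0$, then $8|L'_{p_\pm}(\theta)|\ge1/32-1/64$. Otherwise, $8|L'_{p_+}(\theta)-L'_{p_-}(\theta)|\ge s_0\Delta/48$. In either case, with $c_1=s_0/384$,

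$$|L'_{p_+}(\theta)|+|L'_{p_-}(\theta)|\ge c_1\Delta.\tag{23}$$

**Step 3: indistinguishability.** We use Le Cam's two-point method. Under hypothesis $\pm$, draw the $o_i$ independently with mean $\rho_\pm=\sigma(\pm\Delta-1/\beta)$. The natural parameters differ by $2\Delta$ and $\sigma'(u)\le e^u$, so

$${\rm KL}\big({\rm Ber}(\rho_+)\,\|\,{\rm Ber}(\rho_-)\big)\le2\Delta^2e^{\Delta-1/\beta}\le6\Delta^2e^{-1/\beta}.$$

Choose $\Delta^2=e^{1/\beta}/(12N)$. The procedure sees at most $N$ bits. By the chain rule and Pinsker's inequality, the two laws of $\hat\theta$ are within total variation $1/2$. Hence (23) gives

$$E_+|L'_{p_+}(\hat\theta)|^2+E_-|L'_{p_-}(\hat\theta)|^2\ge c_1^2\Delta^2/4.$$

As $n\to\infty$, the realized $p$ tends to $p_\pm$ in mean square. So $\sup_\theta|L'_p-L'_{p_\pm}|\to0$ in mean square, at a speed independent of the procedure. For large $n$, one hypothesis therefore has $E|L_p'(\hat\theta)|^2\ge c_1^2\Delta^2/32$. Some fixed outcome vector attains at least this value, which proves the claim in models S and V.

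**Step 4: model E.** Replace prompt 1 by two copies, with probabilities $p/2$ and $(1-p)/2$. Every response succeeds on the first copy, and none succeeds on the second. Then (22) holds with $\chi=0$, and only $\mathcal D$ depends on $p$.

A prompt draw has KL divergence at most $\Delta^2/4$ between $p=p_+$ and $p=p_-$. Taking $\Delta^2=1/N$ and repeating the two-point argument proves the claim. ∎

## B LIMITATIONS

The results are theoretical, and no experiments were run. The faster stationarity rate uses a new reward update and is not claimed for the original stochastic gradient step. The statements about $\pi_k$ concern exact soft policy iteration, as in BARS.

In models S and V, the simulator must allow branching from earlier states, and the constants contain factors exponential in $mT^2r_{\max}/\beta$. Theorem 2 shows only that a factor $e^{1/\beta}$ is unavoidable. In model S, the record space can have $(2|\mathcal S||\mathcal A|)^{O(\log N)}$ elements. We have not optimized the powers of the logarithms, and we do not determine the best dependence on $\log|\mathcal S|$.
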